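# Optimal Implicit Coordination of Small Cell Caches: An Exactly Solvable Policy and a Counterexample for qLRU-Δd

Claude

*Autonomous unpublished manuscript*

***Abstract*—Can the caches of overlapping cells reach the delay-optimal allocation without estimating popularities or exchanging messages? The policy qLRU-Δd was reported to do so, under two modeling approximations, as its common insertion probability $q$ vanishes. We disprove this claim. When each user is covered by at most $D$ base stations, the policy may obtain only about $1/D$ of the optimal delay saving for all large caches and small $q$, with or without the approximations. We then answer the question positively with a new policy, FRESH-Δd, which credits each copy with its marginal gain over the *fresher* copies only. Under constant-rate Poisson requests, we derive the exact stationary distribution of the whole network, for any topology, signal-to-noise ratios, file sizes, and hard cache capacities. It concentrates on the globally optimal allocations as a timeout grows. The stationary delay gap is $O(\log(DR)/R)$ times the largest miss delay, where $R\ge2$ is the mean number of requests per cache slot in one timeout. For equal-size files, a fixed accuracy, and a fixed number of base stations, a hashed variant needs a number of requests linear in the cache size and independent of the catalog.**

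***Index Terms*—Edge caching, CoMP, joint transmission, distributed algorithms, product form, Lovász extension.**

## I. Introduction

In a dense cellular network, a user is often within range of several base stations (BSs) equipped with caches. Storing different files at these BSs avoids backhaul transfers. Storing the same file enables Coordinated Multi-Point (CoMP) joint transmissions, which shorten the wireless download. Finding the best compromise is NP-hard even when demand is known [1], [2].

Local demand is also hard to measure. This motivates *implicit coordination* [3]: each BS runs a rule as simple as LRU, keeps no information about files it does not store, and learns about its neighbors only through the requests it receives. The central question is whether such rules can reach the global optimum.

The affirmative answers available so far concern an approximate model of the caches. We study the actual stochastic system.

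### A. Related Work

The static placement problem was introduced in [2]. Ricardo, Tuholukova, Neglia, and Spyropoulos [1] study delay minimization with CoMP. They give a $1/2$-approximation of the delay saving under homogeneous signal-to-noise ratios (SNRs), and show that submodularity can fail otherwise.

Leonardi and Neglia [3] analyze interacting caches by combining Che's approximation [4] with an exponentialization approximation. In this model, Neglia et al. [5] obtain global optimality for qLRU-Δ. Their argument takes BS-specific insertion probabilities $q^{\gamma_b}$, with instance-dependent exponents that make all characteristic times asymptotically equal. Proposition V.1 of [1] asserts the same conclusion for qLRU-Δd with one common $q$. A related policy for unequal file sizes appears in [6].

Rigorous analyses cover other systems, such as a single large LRU cache [7] and feedforward networks of timer-based caches without hard capacities [8].

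Other algorithms use more information. Gibbs sampling [9] and simulated annealing [10] reach the optimal hit ratio, using known or estimated popularities and communication between BSs. Gradient and no-regret methods [11], [12] maintain variables for files throughout the catalog.

We use several existing ideas. Randomized LRU policies were connected to simulated annealing in [13], and refreshing a copy in proportion to a marginal gain comes from [1], [5]. Ordered marginal gains form the gradient of the Lovász extension [14]. The preservation of product forms under blocking is familiar from loss networks [15]. To our knowledge, the resulting policy and its exact solution are new.

### B. Paper Contribution and Organization

All results assume Poisson requests with constant rates.

- We disprove Proposition V.1 of [1]. With a common $q$, qLRU-Δd has no constant-factor guarantee, even with homogeneous SNRs and large caches (Theorem III.1).
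- We propose FRESH-Δd and derive its stationary distribution without approximations (Theorem IV.1).
- We prove that this distribution concentrates on the global optima as the timeout grows. The error bound does not depend on the catalog or on the popularities, and submodularity is not needed (Theorem IV.2).
- For equal-size files, fixed accuracy, and a fixed number of BSs, we show that a hashed variant needs $O(C)$ requests, where $C$ is the cache size (Theorem V.1).

Section II gives the model and Section III the counterexample. Section IV introduces and solves the new policy, Section V bounds its convergence time, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model and Operation

There are $B$ BSs, $U$ user equipments (UEs), and $F$ files. UE $u$ is covered by a nonempty set $I_u$ of BSs, and $D=\max_u|I_u|$. Requests from $u$ for file $f$ form independent Poisson processes with rates $\lambda_{u,f}$, whose sum is $\Lambda>0$. The Independent Reference Model of [1] corresponds to $\lambda_{u,f}=\Lambda p_f/U$.

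A *copy* is a pair $e=(b,f)\in V=[B]\times[F]$. We write $\lambda_e=\sum_{u:\,b\in I_u}\lambda_{u,f}$. An *allocation* is a set $X\subseteq V$, and $J_{u,f}(X)=\{b\in I_u:(b,f)\in X\}$.

In [1], a file of $M$ bits held by the BSs in $J\subseteq I_u$ reaches $u$ with delay

$$d_{u,f}(J)=\min\Big\{t_u(J),\ d_B+\min_{b\in I_u}t_u(J\cup\{b\})\Big\},\qquad t_u(J)=\frac{M}{W\log_2\big(1+\sum_{b\in J}g_u^{(b)}\big)}. \tag{1}$$

Here $d_B$ is the backhaul delay, $W$ the bandwidth, $g_u^{(b)}$ the SNR, and $t_u(\emptyset)=\infty$. Each BS stores at most $C$ files.

Section IV uses only two properties of this model.

- **(A1)** Each $d_{u,f}$ is non-increasing in $J$ and takes values in $[0,d_{\max}]$.
- **(A2)** Each BS has its own storage constraint, and every subset of a feasible allocation is feasible.

Thus SNRs, file sizes, and capacities may all be heterogeneous. We denote the feasible allocations by $\mathcal I$, and let the integer $N\ge1$ bound their cardinality. For equal sizes and capacities, $N=BC$.

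**Problem 1** (Average Delay Minimization).

$$\underset{X\in\mathcal I}{\text{minimize}}\quad \bar d(X)=\frac1\Lambda\sum_{u,f}\lambda_{u,f}\,d_{u,f}(J_{u,f}(X)).$$

The *delay saving* is $\bar s(X)=\bar d(\emptyset)-\bar d(X)$. The optimal delay and saving are $\bar d^*$ and $\bar s^*$. We also use the *gain* $G(X)=\Lambda\bar s(X)$, with maximum $G^*$ over $\mathcal I$. By (A1), $G$ is non-decreasing, $0\le G\le\Lambda d_{\max}$, and removing a copy $e$ lowers $G$ by at most $\lambda_ed_{\max}$.

## III. Case Study: qLRU-Δd Under a Macro Cell

In qLRU-Δd [1], each cache is a queue. Upon a request $(u,f)$, the BSs in $I_u$ act independently. Let $\Delta$ be the delay reduction that a copy at $b$ gives to $u$, given all other copies, divided by the largest possible such reduction. If $b$ holds $f$, it moves $f$ to the front with probability $\Delta$. Otherwise, with probability $q\Delta$, it inserts $f$ at the front and evicts the file at the rear.

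Under Che's and the exponentialization approximations [5, Sec. IV], each file follows its own Markov chain. Insertions are as above, and a copy at $b$ whose current move-to-the-front rate is $r$ is evicted at rate

$$\nu_b(r)=\frac{r}{e^{rT_b}-1}. \tag{2}$$

The characteristic times $T_b$ are any values that make all mean occupancies equal to $C$. We call this the *approximate model*.

**Theorem III.1.** *Fix $D\ge2$ and $\varepsilon>0$. There exist a network with delays (1), homogeneous SNRs, and at most $D$ BSs per UE, a constant $m_0$, and for each $C$ a catalog with rates $\lambda_{u,f}=\Lambda p_f/U$, such that qLRU-Δd in steady state satisfies*

$$\mathbb E\,\bar s(X)\le\Big(\frac1D+\varepsilon\Big)\bar s^*\qquad\text{and}\qquad\mathbb E\,\bar d(X)\ge\frac{\bar d^*}{\varepsilon}$$

*(i) in the actual system, whenever $C\ge m_0$ and $0<q\le1/m_0$;*

*(ii) in the approximate model, for every $C$ and all sufficiently small $q$.*

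The proof is in Appendix I. Part (ii) contradicts [1, Prop. V.1]. Part (i) shows that no order of the limits $q\to0$ and $C\to\infty$ restores optimality. The proof also covers the variant of [1, Remark 1], in which the insertion probability is always $q$.

*Intuition:* A macro cell receives many more requests than the small cells beneath it, so it tries out files much more often. While it holds a file, the small cells' copies have almost no marginal gain and are evicted. The macro cell later drops the file too. The small cells lose popular files faster than they acquire them, and they fill up with rare ones.

**Remark 1.** In the setting of the theorem, the ratio $1/D$ can be attained without any coordination. The saving of a UE is subadditive in the copies [1, App. I-C]. It is therefore at most $D$ times what one BS holding the $C$ most popular files provides. Storing those files everywhere achieves at least $\bar s^*/D$.

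## IV. An Exactly Solvable Online Caching Policy

### A. FRESH-Δd Caching Policy

All BSs use the same timeout $T$. Each cached copy has a timer that starts at $T$ and decreases at unit speed. The copy expires, and frees its space, when the timer reaches zero. A copy is *fresher* than another if its timer is larger, with ties broken by index. Set

$$\beta=\frac1{2d_{\max}},\qquad\kappa=\frac1{2D}.$$

> **Algorithm 1: FRESH-Δd, upon request $(u,f)$**
>
> 1. The BSs in $I_u$ that hold $f$ include their timers in their replies to $u$.
> 2. The UE lists them from freshest to stalest as $b_1,\dots,b_j$. Let $J_i=\{b_1,\dots,b_i\}$ and $J_0=\emptyset$.
> 3. The UE selects **at most one** of the following actions.
>    - *Refresh $b_i$*, with probability $\beta\,[d_{u,f}(J_{i-1})-d_{u,f}(J_i)]$ for each $i$. The timer of $(b_i,f)$ is reset to $T$.
>    - *Offer $f$ to $b$*, with probability $\kappa$ for each $b\in I_u\setminus J_j$. If $b$ has room, it stores $f$ with timer $T$. Otherwise it declines.

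The refresh probabilities telescope to at most $1/2$, and the offer probabilities sum to at most $1/2$. The rule is thus well defined.

**Remark 2.** A BS can implement the policy as an LRU queue with one timestamp per stored file, at constant amortized cost per request. The UE needs the SNRs and $d_B$, as in [1], and one timer per holder. The BSs exchange no messages. Expired files may remain in memory and be served until overwritten. This can only reduce delay, provided Algorithm 1 treats them as absent.

### B. Stationary Distribution

The state is the timer vector $y\in[0,T]^V$, with $y_e=0$ for absent copies. Let $X_s(y)=\{e:y_e>s\}$, so that the current allocation is $X_0(y)$. We write $Y(t)$ for the state at time $t$ and $X(t)$ for its allocation. The Lovász extension of the gain is

$$\hat G(y)=\int_0^TG(X_s(y))\,ds\ \le\ T\,G(X_0(y)). \tag{3}$$

**Theorem IV.1.** *Under (A1) and (A2), for every $T>0$, FRESH-Δd has a unique stationary distribution $\pi$. On the states with allocation $X\in\mathcal I$, its density with respect to Lebesgue measure on $(0,T]^X$ is $w_X/Z$, where*

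$$w_X(y)=e^{\beta\hat G(y)}\prod_{e\in X}\kappa\lambda_e \tag{4}$$

*and $Z$ is the normalizing constant. The empty state has mass $1/Z$. From any initial state, the law of $Y(t)$ is within total variation distance $(1-e^{-\Lambda T})^{\lfloor t/T\rfloor}$ of $\pi$.*

*Proof.* Between requests, the state follows the flow $\Phi_s(y)=(y-s)^+$, taken coordinatewise. Let $y^e$ be $y$ with coordinate $e$ set to $T$, and let $r_e(y)$ be the rate of the jump $y\to y^e$. These rates sum to at most $\Lambda$.

Let $X=X_0(y)$. If $e\notin X$, then $r_e=\kappa\lambda_e$ when $X\cup\{e\}\in\mathcal I$, and $r_e=0$ otherwise. If $e\in X$ and the positive timers are distinct, summing the refresh probabilities over UEs gives

$$r_e(y)=\beta\big[G(X_{y_e}(y)\cup\{e\})-G(X_{y_e}(y))\big]=\beta\,\partial_e\hat G(y).$$

The function $w_X$ extends to a Lipschitz function on $[0,T]^X$, and for $e\in X$,

$$\partial_ew_X=r_ew_X\ \text{ a.e.},\qquad w_X\big|_{y_e=0}=\kappa\lambda_e\,w_{X\setminus\{e\}}. \tag{5}$$

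*Balance.* For a Lipschitz function $\psi$ on the state space, define

$$\delta_e\psi(y)=\psi(y^e)-\psi(y),\qquad Q\psi=\sum_{e\in V}r_e\,\delta_e\psi,\qquad\mathcal D\psi=-\sum_{e\in X_0(y)}\partial_e\psi.$$

Fix $X\in\mathcal I$ and $e\in X$. Since $\psi(y^e)$ does not depend on $y_e$, (5) gives

$$(-\partial_e\psi+r_e\,\delta_e\psi)\,w_X=\partial_e(w_X\,\delta_e\psi)\quad\text{a.e.}$$

Moreover, $\delta_e\psi=0$ at $y_e=T$. Integrating first over $y_e$, we obtain

$$\int(-\partial_e\psi+r_e\,\delta_e\psi)\,w_X\,dy+\int\kappa\lambda_e\,\delta_e\psi\;w_{X\setminus\{e\}}\,dy=0.$$

The second integral is the contribution of inserting $e$ into $X\setminus\{e\}$. By (A2), the pairs $(X,e)$ correspond one-to-one to the feasible insertions. Summing over these pairs yields

$$\pi(\mathcal D\psi)+\pi(Q\psi)=0. \tag{6}$$

*Invariance.* Let $\varphi$ be Lipschitz, and put $\varphi_s=\varphi\circ\Phi_s$. The map $s\mapsto\pi(\varphi_s)$ is Lipschitz. By Rademacher's theorem and dominated convergence, its right derivative is $\pi(\mathcal D\varphi_s)$. Hence (6) gives

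$$\pi(\varphi)=\pi(\varphi_t)+\int_0^t\pi(Q\varphi_{t-s})\,ds.$$

Let $\mu_t$ be the law of $Y(t)$ when $\mu_0=\pi$. The process $s\mapsto\varphi_{t-s}(Y(s))$ changes only at jumps, so

$$\mu_t(\varphi)=\pi(\varphi_t)+\int_0^t\mu_s(Q\varphi_{t-s})\,ds.$$

Subtract the two identities and take the supremum over Lipschitz $\varphi$ with $|\varphi|\le1$. In total variation norm, this gives $\|\mu_t-\pi\|\le2\Lambda\int_0^t\|\mu_s-\pi\|\,ds$. Gronwall's inequality implies $\mu_t=\pi$.

*Convergence.* Drive two versions of the system with the same requests and random choices. After an interval of length $T$ without requests, both are empty, and they agree from then on. This proves the distance bound and uniqueness. ∎

The first identity in (5) is the reason for ordering the copies by freshness: it makes all refresh rates the partial derivatives of a single function.

### C. Global Optimality

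**Theorem IV.2.** *Assume (A1), (A2), and $R:=\Lambda T/N\ge1$. Let*

$$\Gamma=\frac{2d_{\max}\ln(15DR^2)}{R}.$$

*In steady state, FRESH-Δd satisfies $\mathbb E\,\bar d(X)\le\bar d^*+\Gamma$. Moreover, for every $x\ge0$,*

$$\Pr\big(\bar d(X)\ge\bar d^*+\Gamma+x\big)\le\exp\Big(-\frac{\Lambda Tx}{2d_{\max}}\Big).$$

*In particular, on every fixed instance, the stationary probability that $X$ is an optimal solution of Problem 1 tends to $1$ as $T\to\infty$.*

*Proof.* Since $\sum_e\kappa\lambda_eT\le\Lambda T=RN$,

$$Z_0:=\sum_{X\in\mathcal I}\prod_{e\in X}(\kappa\lambda_eT)\le\sum_{j=0}^N\frac{(RN)^j}{j!}\le(eR)^N. \tag{7}$$

Next we bound $Z$ from below. Take an optimal allocation and delete its copies with $\lambda_e<1/T$. The remaining allocation $X'$ is feasible, and $TG(X')\ge TG^*-Nd_{\max}$.

Consider the states with allocation $X'$ whose timers all exceed $T-T/R$. On this cube,

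$$\hat G(y)\ge TG(X')-\frac TR\Lambda d_{\max}\ge TG^*-2Nd_{\max}.$$

The cube has side $T/R$, and $\kappa\lambda_eT/R\ge\kappa/R$ for each $e\in X'$. Since $\kappa/R\le1$ and $|X'|\le N$,

$$Z\ge e^{\beta TG^*-N}(\kappa/R)^N. \tag{8}$$

Combining (3), (4), (7), and (8), we find

$$\mathbb E\,e^{\beta T(G^*-G(X))}\le\frac{e^{\beta TG^*}Z_0}{Z}\le(2e^2DR^2)^N\le(15DR^2)^N.$$

The exponent on the left equals $NR\,(\bar d(X)-\bar d^*)/(2d_{\max})$. Jensen's inequality gives the first claim, and Markov's inequality gives the second. The last claim follows because $\mathcal I$ is finite and $\Gamma\to0$. ∎

The number of requests per slot needed for a given stationary accuracy therefore does not grow with the network, the caches, or the catalog, as long as $D$ is bounded.

## V. Convergence Time

The convergence bound of Theorem IV.1 is exponential in $\Lambda T=RBC$. We remove the exponential dependence on $C$ by making the caches set-associative.

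Suppose that files have equal size and that an integer $c$ divides $C$. Assign each file, independently and uniformly, to one of $C/c$ *buckets*. The assignment is the same at all BSs, as with an ideal shared hash function. *Hashed FRESH-Δd* is Algorithm 1 with room for $c$ files per bucket at each BS.

**Theorem V.1.** *For every $B$ and $\varepsilon\in(0,1)$, there exist $c$, $R$, and $K$, depending only on $B$ and $\varepsilon$, with the following property. Take any network of $B$ BSs satisfying (A1), any catalog of equal-size files, any request rates, and any cache size $C$ divisible by $c$. From any initial state, hashed FRESH-Δd with $T=RBC/\Lambda$ satisfies*

$$\mathbb E\,\bar d(X(t))\le\bar d^*+\varepsilon d_{\max}\qquad\text{for all }t\ge KT.$$

*Here $\bar d^*$ is the optimum without bucket constraints, and the expectation includes the random assignment. The quantities $c$, $R$, and $\ln K$ are bounded by polynomials in $B/\varepsilon$.*

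The proof is in Appendix II. By time $KT$, the network has received $KRB\cdot C$ requests on average.

The linear dependence on $C$ cannot be improved by a policy that stores only requested files. One initially empty cache facing $C$ equally popular files already needs $\Omega(C)$ requests.

## VI. Discussion and Conclusions

Implicit coordination can reach the global optimum in the actual system, with finite caches and a non-submodular objective. FRESH-Δd does so with one common parameter, whereas qLRU-Δd with a common $q$ can be no better in the worst case than uncoordinated caching.

The counterexample uses very unequal cell loads and a slow backhaul. It does not conflict with the experiments of [1], and it does not address the tuned probabilities $q^{\gamma_b}$ of [5].

Our positive results require constant request rates, and we have not evaluated the policy on traces. The constant $K$ in Theorem V.1 is large, and we do not claim convergence in time polynomial in $B$. Sharper transient bounds and guarantees under changing popularities remain open.

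## Appendix I: Proof of Theorem III.1

### A. The Instance

Let $k$ be a large integer, and set

$$n=20kD,\quad U=(k+1)n,\quad L=4kU,\quad\rho=\frac1{kL},\quad\alpha=\frac1{4(k+1)},\quad\eta=\frac{\alpha\rho}4.$$

A macro BS, labeled $0$, covers all $U$ UEs. Of these, $n$ are *outer* UEs, covered by no other BS. Each of the other $kn$ UEs is also covered by $D-1$ *small* BSs that cover only that UE.

There are $DC$ *popular* files and $LC$ *rare* files. Every UE requests each popular file at rate $1$ and each rare file at rate $\rho$. Its total request rate is thus $(D+1/k)C$.

Fix a common SNR $g$. The function $t(j)=M/(W\log_2(1+jg))$ is decreasing and convex. Choose $d_B=(t(1)-t(2))/\eta$. By (1), the delay is $d_B+t(1)$ with no copy in range, and $t(j)$ with $j\ge1$ copies. The first copy saves $d_B$, and each further copy saves at most $\eta d_B$. Therefore, upon a request $(u,f)$:

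- **(P1)** Each BS in $I_u$ that lacks $f$ inserts it with probability at most $q$. The probability is exactly $q$ if no BS in $I_u$ holds $f$.
- **(P2)** A holder moves $f$ to the front with probability $1$ if it is the only holder in $I_u$, and with probability at most $\eta$ otherwise.

Let $P_b$ be the number of popular files at a small BS $b$. Subsections B and C prove that

$$\mathbb E P_b\le(3/k+o(1))\,C, \tag{9}$$

as $\min(C,1/q)\to\infty$ in the actual system, and as $q\to0$ in the approximate model.

Given (9), the hit probability is eventually at most

$$\frac{1+(D-1)(3/k+o(1))+1/k}{D+1/k}\le\frac{1+3D/k}{D+1/k}.$$

The three terms in the first numerator account for popular files at BS $0$, popular files at small BSs, and all rare files. Each hit saves at most $(1+D\eta)d_B\le(1+D/k)d_B$.

In contrast, a static allocation can give every non-outer UE access to all $DC$ popular files. Its hit probability is at least $\frac k{k+1}\cdot\frac D{D+1/k}$, and each hit saves at least $d_B$. Hence

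$$\frac{\mathbb E\,\bar s(X)}{\bar s^*}\le\frac1D\Big(1+\frac{3D}k\Big)\Big(1+\frac Dk\Big)\Big(1+\frac1k\Big).$$

The same estimates give

$$\frac{\mathbb E\,\bar d(X)}{d_B}\ge1-\frac1D-\frac3k,\qquad\frac{\bar d^*}{d_B}\le\frac2k+\frac{\eta\,t(1)}{t(1)-t(2)}.$$

Both inequalities of the theorem follow for large $k$. We now fix such a $k$, a small BS $b$, and the UE $u$ that it covers.

### B. Proof of (9) for the Actual System

Consider any stationary regime. All caches are then full, so each insertion causes one eviction. Give each request an independent uniform mark $\xi_{b'}$ for every BS $b'$ in range. That BS acts when its mark is below the relevant probability.

The *age* of a copy is the time since it was inserted or last moved to the front. Let $A_{b'}(t)$ be the largest age in cache $b'$, which is the age of the file at the rear.

Asymptotic notation refers to $m:=\min(C,1/q)\to\infty$, with constants depending only on $k$ and $D$. We write w.h.p. for "with probability $1-o(1)$". Define

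$$\sigma=\frac{\ln m}{2U},\qquad\tau=\frac{2\ln m}\rho,\qquad h=\frac{m^{\alpha-1}}q,\qquad H=qCh.$$

Then $\min(h,H)=m^\alpha$, $qh=o(1)$, and

$$e^{-U\sigma}=m^{-1/2},\quad e^{-n\sigma}=m^{-2\alpha},\quad e^{-\rho\tau}=m^{-2},\quad e^{-\eta\tau}=m^{-\alpha/2}.$$

By (P1), insertions at $b$ and at $0$ are dominated by Poisson processes of rates $2qDC$ and $2qDCU$, respectively. We repeatedly use the following consequence.

**(F)** At either BS, the evictions that occur while a condition on the past holds have rate at most $O(qC)$ times the stationary probability of that condition.

Call a request for a popular file a *trigger* if it comes from an outer UE and has $\xi_0\le q$. The triggers of each popular file form a Poisson process of rate $qn$. Just after a trigger, BS $0$ holds the file.

An eviction from BS $0$ is *early* if it is the file's first eviction since its latest trigger, and that trigger is less than $h$ old.

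**Step 1: Early evictions have rate $o(qC)$.**

Condition on the state at time $t-\sigma$. Each of the $C$ files at BS $0$ receives no request until $t$ with probability at least $m^{-1/2}$, independently. Since $Cm^{-1/2}\to\infty$, w.h.p. at least $Cm^{-1/2}/2$ of them receive none.

The mean number of evictions in that interval is $O(qC\sigma)=o(Cm^{-1/2})$. So w.h.p. one unrequested file survives, and $A_0(t)\ge\sigma$. By (F), evictions at age below $\sigma$ have rate $o(qC)$.

Now consider an early eviction at age at least $\sigma$. By (P2), the file has had no outer request during the last $\sigma$ time units. We bound the rate of these evictions in two ways.

- At a given time, the mean number of files with a trigger in the last $h$ units and no outer request in the last $\sigma$ units is at most $DC\cdot qnh\cdot e^{-n\sigma}$. By (F), the rate is $O(qC\cdot Hm^{-2\alpha})$.
- Charge the eviction to the file's last outer request. That request is a trigger or comes less than $h$ after one, and the next outer request for the file is at least $\sigma$ later. No request is charged twice, because a trigger separates any two early evictions of a file. The rate is thus at most $DC(qn+n\cdot qnh)e^{-n\sigma}=O(qC\cdot hm^{-2\alpha})$.

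The smaller bound is $O(qCm^{-\alpha})$, as required.

**Step 2: With $z=\lceil2C/k\rceil$, we have $\Pr(P_b(t)\ge z,\ A_b(t)<\tau)=o(1)$.**

Put $s=t-\tau$. Let $S$ be the set of popular files at $b$ at time $s-h$. The mean number of insertions at $b$ during $(s-h,t]$ is $o(C)$. Hence, outside an event of probability $o(1)$, $P_b(t)\ge z$ implies $|S|\ge C/k$.

Each of the following statements about the interval $(s-h,s]$ fails with probability $o(1)$.

- If $|S|\ge C/k$, at least $5DH$ files of $S$ have a trigger. Given $S$, this count is binomial with mean at least $(C/k)\,qnh/2=10DH\to\infty$.
- BS $b$ makes at most $3DH$ evictions. This count is dominated by a Poisson variable of mean $2DH$.
- There are at most $DH$ early evictions. Their mean number is $o(H)$ by Step 1.

A triggered file of $S$ is held by both $b$ and $0$ at time $s$, unless it suffered one of these evictions. So, outside an event of probability $o(1)$, $P_b(t)\ge z$ implies that at least $H$ popular files are held by both BSs at time $s$.

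Condition on any past up to $s$ with this last property. Each of these files, independently with probability $m^{-\alpha/2}$, receives no request from $u$ with $\xi_b\le\eta$ during $(s,t]$. Since $Hm^{-\alpha/2}\to\infty$, w.h.p. there are at least $Hm^{-\alpha/2}/2$ such files.

The mean number of evictions from $b$ and $0$ during $(s,t]$ is

$$O(qC\tau)=O(H\tau/h)=o(Hm^{-\alpha/2}).$$

Thus w.h.p. one such file stays in both caches throughout $(s,t]$. By (P2), $b$ never moves it to the front in that interval, so $A_b(t)\ge\tau$.

**Step 3: Evictions of rare files from $b$ while $P_b\ge z$ have rate at most $2q\rho CU+o(qC)$.**

Mark a rare copy at $b$ as *shared* from the first time another BS in $I_u$ holds the same file. The mark remains until the copy is evicted. Copies become shared in three ways.

- BS $b$ inserts a file already held in $I_u$, at rate at most $q\rho(D-1)C$.
- Another BS in $I_u$ inserts a file held by $b$, at rate at most $q\rho(U+D)C$.
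- Both insert the file upon the same request, at rate $O(q^2C)$.

Since $U\ge2D$, shared copies are created, and hence evicted, at rate at most $2q\rho CU+o(qC)$.

By Step 2 and (F), evictions at age below $\tau$ while $P_b\ge z$ have rate $o(qC)$.

It remains to count unshared rare copies evicted at age at least $\tau$. By (P2), $u$ has not requested such a file during the last $\tau$ time units. We again have two bounds.

- By (F) and a union bound, the rate is $O(qC)\cdot LCe^{-\rho\tau}=O(qC\cdot Cm^{-2})$.
- A gap between requests of $u$ for a file contains at most one eviction of that file from $b$. So the rate is at most $LC\rho e^{-\rho\tau}=O(qC\cdot q^{-1}m^{-2})$.

The smaller bound is $O(qC/m)$, which completes the step.

**Step 4: Conclusion.**

The process $P_b$ moves by unit steps. In steady state, downward steps from levels above $z$ have the same rate as upward steps from levels at least $z$. Every upward step evicts a rare file.

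Inserting a rare file either causes a downward step or replaces another rare file. It follows that the rate of rare insertions while $P_b>z$ is at most the rate of rare evictions while $P_b\ge z$.

At all times, at least $(L-D)C\ge LC/2$ rare files have no holder in $I_u$. By (P1) and Step 3,

$$\tfrac12q\rho LC\cdot\Pr(P_b>z)\le2q\rho CU+o(qC).$$

Hence $\Pr(P_b>z)\le1/k+o(1)$. Since $\mathbb EP_b\le z+C\Pr(P_b>z)$, we obtain (9). ∎

### C. Proof of (9) for the Approximate Model

The functions in (2) are decreasing in $r$. We apply flow balance three times.

*The macro BS.* Every move-to-the-front rate is at most $U$. Equating evictions and insertions gives $C\nu_0(U)\le2qDCU$, so $e^{UT_0}\ge1/(2qD)$. The outer UEs move a popular copy to the front at rate $n$. Such a copy is therefore evicted at rate at most

$$\nu_0(n)=O(q^{n/U})=O(q^{4\alpha}).$$

*Rare files at $b$.* Consider the states in which $b$ is the only holder in $I_u$. Summed over rare files, the flow into these states is at least $q\rho(1-q)^{D-1}(L-D)C$. The flow out is at most $C\,[\nu_b(\rho)+q\rho(U+D)]$.

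As $L>U+2D+1$, we get $\nu_b(\rho)\ge q\rho$ for small $q$. This implies $e^{\rho T_b}\le2/q$, and hence

$$\nu_b(\eta)\ge\eta e^{-\eta T_b}\ge\eta(q/2)^{\alpha/4}.$$

*A popular file.* Let $x_1$ be the probability that $b$ holds the file and $0$ does not. Let $x_2$ be the probability that both hold it. Its eviction flow at $b$ equals its insertion flow, which is at most $q$. By (P2), $x_2\,\nu_b(\eta)\le q$, so $x_2=O(q^{1-\alpha/4})$.

Balancing the flow into and out of the states where both BSs hold the file gives

$$qn\,x_1\le q+x_2\,\nu_0(n)=q+o(q).$$

Thus $x_1+x_2\le1/n+o(1)$. Summing over the $DC$ popular files gives $\mathbb EP_b\le(1/(20k)+o(1))C$, which implies (9). ∎

## Appendix II: Proof of Theorem V.1

Normalize $d_{\max}=1$, so that $\beta=1/2\ge\kappa\ge1/(2B)$. We prove the bound with error $11\varepsilon$, which suffices after rescaling $\varepsilon$.

Set $c=\lceil B^2/\varepsilon^2\rceil$. Choose $R\ge1$ with $2\ln(15BR^2)/R\le\varepsilon$, and set $\ell_0=RBc/\varepsilon$. Choose $\ell_1\ge\max(\ell_0/\varepsilon,\,2B^2/\varepsilon^3)$ such that

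$$(2B)^B(3\ell)^{Bc}e^{-\varepsilon\ell/2}\le\varepsilon\qquad\text{for all }\ell\ge\ell_1. \tag{10}$$

All these quantities can be taken polynomial in $B/\varepsilon$. Finally, let $K=2\lceil e^{\ell_0+\ell_1}\ln(1/\varepsilon)\rceil$.

### A. The Cost of Hashing

Take an optimal allocation with exactly $C$ files per BS, adding files of rate zero if necessary. From every overfull bucket of every BS, keep $c$ files chosen uniformly at random.

The original number of files in a bucket of a BS is binomial with mean $c$, so its mean excess over $c$ is at most $\sqrt c/2$. By symmetry, each copy is dropped with probability at most $1/(2\sqrt c)$. A request depends on at most $B$ copies. The bucket constraints therefore raise the optimal delay by at most $B/(2\sqrt c)\le\varepsilon$ in expectation.

Given the assignment, each bucket $j$ runs a separate instance of FRESH-Δd. Let $\Lambda_j$ be its request rate. Define its *loss* as its optimal gain minus its current gain, a number in $[0,\Lambda_j]$. It remains to bound the expected total loss at any time $t\ge KT$ by $10\varepsilon\Lambda$.

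The *load* of a set of files is $T$ times their total request rate. We call a bucket:

- *light* if its load is at most $\ell_0+\ell_1$;
- *heavy* if it is not light, and removing some file leaves load at most $\ell_0$;
- *crowded* otherwise.

### B. Crowded and Light Buckets

For any file, the other files in its bucket have mean load at most $\Lambda Tc/C=\varepsilon\ell_0$. By Markov's inequality, the file lies in a crowded bucket with probability at most $\varepsilon$. Crowded buckets thus contribute at most $\varepsilon\Lambda$.

By Theorem IV.2, the expected stationary losses of all buckets sum to at most $\varepsilon\Lambda$. By Theorem IV.1 and the choice of $K$, each light bucket is within total variation distance $\varepsilon$ of stationarity at time $t$. Light buckets thus contribute at most $2\varepsilon\Lambda$.

### C. Heavy Buckets

A heavy bucket may mix slowly. We show instead that it soon reaches a good state and is unlikely to be in a bad one at any given later time. In this subsection, $G$, $\hat G$, $X$, $Y$, $w$, and $Z_0$ refer to one heavy bucket $j$.

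The bucket contains a file $f$ of rate $\lambda$ and load $\ell=\lambda T>\ell_1$. Its other files have total load at most $\ell_0\le\varepsilon\ell$. Let $G^f\le\lambda$ be the gain of storing only $f$, at every BS. The optimal gain of the bucket is at most $G^f+\varepsilon\lambda$.

*Reaching a good state.* Split time into intervals of length $2T$. Let $t_1$ be the end of the first interval with no request for the other files of the bucket. Then

$$\Pr(t_1>KT)\le(1-e^{-2\ell_0})^{K/2}\le\varepsilon.$$

Condition on a value $t_1\le KT$ and on the requests for the other files up to $t_1$. This does not affect the requests for $f$, or any request after $t_1$. During $(t_1-T,t_1]$, the other files are absent, so every offer of $f$ is accepted.

For $s\in(t_1-\varepsilon T,t_1]$, let $S(s)$ be the set of copies whose timers were set during $(t_1-\varepsilon T,s]$. These are the freshest copies, and $S(s)$ only grows. By telescoping the refresh rates, it gains a new element at rate

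$$\beta\big[G(X(s))-G(S(s))\big]+\kappa\sum_{b:\,(b,f)\notin X(s)}\lambda_{(b,f)}\ \ge\ \kappa\big[G^f-G(S(s))\big].$$

It can grow at most $B$ times, and $G(S(s))\le G(S(t_1))$. Therefore

$$\kappa\varepsilon T\;\mathbb E\big[G^f-G(S(t_1))\big]\le B.$$

By Markov's inequality, $G(S(t_1))\ge G^f-\varepsilon\lambda$ except with probability $B/(\kappa\varepsilon^2\ell)\le\varepsilon$. All timers in $S(t_1)$ exceed $(1-\varepsilon)T$. Hence the event

$$\mathcal E=\big\{\hat G(Y(t_1))\ge TG^f-2\varepsilon\ell\big\}$$

has probability at least $1-\varepsilon$.

*Staying good.* At time $t_1$, each cached copy $e=(b,f)$ had its timer set at time $t_1-T+y_e$, by a request for $f$ from a UE covered by $b$. Distinct copies correspond to distinct requests. For Poisson requests, the mean number of such tuples of distinct requests in a volume element $dy$ is $\prod_{e\in X}\lambda_e\,dy$.

So the law of $Y(t_1)$ has density at most $\prod_{e\in X}\lambda_e$ on each allocation $X$, and it is supported on allocations with $|X|\le B$. By (4), its restriction to $\mathcal E$ is bounded above by the measure

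$$\kappa^{-B}e^{-\beta(TG^f-2\varepsilon\ell)}\,w.$$

The measure $w$ is invariant by Theorem IV.1. The same bound therefore holds for $\Pr(\mathcal E,\ Y(t)\in\cdot\,)$ at every $t\ge t_1$.

By (3), the states with $G(X)\le G^f-3\varepsilon\lambda$ have $w$-mass at most $e^{\beta(TG^f-3\varepsilon\ell)}Z_0$. As in (7),

$$Z_0\le\sum_{i=0}^{Bc}\frac{(\ell+\ell_0)^i}{i!}\le(1+\ell+\ell_0)^{Bc}\le(3\ell)^{Bc}.$$

Using (10), we obtain

$$\Pr\big(\mathcal E,\ G(X(t))\le G^f-3\varepsilon\lambda\big)\le(2B)^B(3\ell)^{Bc}e^{-\varepsilon\ell/2}\le\varepsilon.$$

Thus, at any given time $t\ge KT$, the loss of the bucket is at most $4\varepsilon\lambda$ with probability at least $1-3\varepsilon$. Its expected loss is at most $7\varepsilon\Lambda_j$.

Summing over crowded, light, and heavy buckets gives an expected total loss of at most $10\varepsilon\Lambda$. ∎
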